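# On the Scaling Guarantee of Hyperparameter Estimation in SIS Dynamics on Arbitrary Reciprocal Networks, Without Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical network models are fitted to population averages on the premise that these averages become deterministic as the population size $n$ grows. Existing guarantees derive this from mixing, degree bounds or local convergence. We show that the continuous-time Susceptible-Infected-Susceptible (SIS) model needs none of them. Suppose that the node parameters are i.i.d. and lie in suitable compact ranges, that the infection rates in the two directions of any contact differ by a factor of at most $\kappa$, and that an isolated node is infected with probability at least $\rho>0$ throughout the observation window. Put $\alpha=\log\frac1{1-\rho}/\log(1+\kappa)$. On every such network, static or time-varying, with arbitrary degrees and weights, the prevalence has standard deviation $O(n^{-\alpha}\sqrt{\log n})$ if $\alpha\le1/2$, and $O(n^{-1/2})$ otherwise. The duration enters only through $\rho$. If a positive fraction of the nodes have moderate exposure, simulation-based least squares estimates the susceptibility hyperparameter at the same rate. When $\kappa=1$ and the floor $\rho$ is attained by every node at the last observation, a time-varying network gives a matching lower bound for all estimators from noisy data over a fixed window. The worst-case error is then $n^{-\min(\alpha,1/2)+o(1)}$, with a phase transition at $\rho=1-1/\sqrt2$. We also show that the exponent must tend to zero with $\rho$ even for static networks.

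## I. Introduction

Dynamical systems on networks describe the spread of diseases, opinions and neural activity [1]. Their nodes are rarely identical, and the data often consist of a single population average. Hierarchical models address this by drawing the node parameters from a law with a few hyperparameters and estimating only those. The approach is justified when the average is insensitive to the particular draw of parameters and noise. Hierarchical data assimilation [2] takes such insensitivity as a hypothesis.

Yu, Hou, Wang, Zhang, Feng and Lu [3] asked whether hyperparameter estimates can diverge as the network grows. For smooth dynamics on a fixed time window they proved consistency, provided that the nodes are $\beta$-mixing along a linear ordering. Under quadratic growth of the objective, their error bound is at best of order $n^{-1/4}$. They verified the mixing condition for essentially one-dimensional networks, and illustrated the theory on SIS and spiking networks. Contact networks, however, have hubs and dense cores, and they change over time [1], [4]. A single node may then reach the whole population between two observations.

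Other laws of large numbers also restrict the network. They require complete mixing [5], normalized weights [6], local convergence [7], or tight neighborhood sizes [8]. Bounds that hold on arbitrary graphs, such as those of [9], concern the mean prevalence. We know of no earlier fluctuation bound for SIS dynamics that is uniform over all undirected networks.

We prove that for SIS dynamics weak dependence can be replaced by *reciprocity*: whoever can infect a node can also be infected by it, at a comparable rate. Our contributions are as follows.

1. For bounded node parameters and a positive floor on the infection probability of an isolated node, the prevalence concentrates at an explicit polynomial rate on every reciprocal network (Theorem 1).
2. Under an exposure condition, which we prove implies identifiability, the least-squares estimator of [3] attains this rate (Theorem 2).
3. For symmetric infection rates and a common, attained floor, the exponent is optimal among all estimators over time-varying networks (Theorem 3 and Corollary 1). In this setting $n$ acts as the sample size on every network, up to logarithms, exactly when the floor is at least $1-1/\sqrt2\approx0.293$.

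The mechanism is simple when contacts transmit surely in both directions. One contact at most doubles the number of nodes carrying a given node's influence. With probability at least $\rho$ the partner is already infected, which erases that influence. Reaching $n$ nodes takes $\log_2n$ contacts, so the influence survives with probability at most about $(1-\rho)^{\log_2n}$. The main technical step is a maximum principle (Lemma 2) that makes this count rigorous in the presence of random transmissions, recoveries, reinfections and arbitrarily large rates.

We use the graphical duality of Harris [10] and the classical comparison of colliding and independent duals [11]. That a positive density of seeds keeps backward explorations short is also exploited in [8]. Lemma 2 is modeled on Kraft's inequality [12], and our extremal network is the familiar binomial broadcast tree [13].

Section II formulates the problem. Section III contains the main results and their proofs. Section IV tests the hypotheses on explicit networks, and Section V concludes. Two auxiliary proofs are in the Appendix.

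## II. Problem Formulation

A *network* on $n\ge2$ nodes is a family of measurable, locally bounded functions $a_{ij}(t)\ge0$, $i\ne j$. It is *undirected* if $a_{ij}=a_{ji}$, and *static* if it does not depend on $t$. The network is deterministic and known. A random network independent of the node parameters is treated by conditioning on it.

Node $i$ has parameter $\theta_i=(\gamma_i,\lambda_i,\varepsilon_i,p_i)$, consisting of its susceptibility, recovery rate, rate of imported infection, and initial infection probability. We set $\gamma_i=h\chi_i$, where the vectors $(\chi_i,\lambda_i,\varepsilon_i,p_i)$ are i.i.d. with a known law. The hyperparameter $h$ lies in $\mathcal H=[h_-,h_+]$, with $0<h_-<h_+$.

Given $\theta$, the initial states $\xi_i(0)$ are independent Bernoulli$(p_i)$ variables, and
$$
\xi_i:\ 0\to1\ \text{ at rate }\ \varepsilon_i+\gamma_i\sum_{j\ne i}a_{ij}(t)\xi_j,\qquad \xi_i:\ 1\to0\ \text{ at rate }\ \lambda_i .
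$$
With $\varepsilon_i=0$ this is the continuous-time counterpart of the SIS model in [3]. With $\varepsilon_i>0$ it is the self-infection model of [14]. The prevalence and its mean are
$$
Y_t(h)=\frac1n\sum_{i=1}^n\xi_i(t),\qquad \mu_t(h)=\mathbb E\,Y_t(h).
$$

All values of $h$ are realized on one graphical construction. Node $i$ carries independent Poisson processes of *recovery marks* at rate $\lambda_i$ and *import marks* at rate $\varepsilon_i$. *Arrows* from $j$ to $i$ arrive with intensity $\chi_ia_{ij}(t)\,dt\,du$, where $u\in[0,h_+]$ is the level of the arrow. The process with hyperparameter $h$ uses the arrows of level at most $h$. Thus $Y_t(h)$ is nondecreasing in $h$.

**Problem 1 (Hyperparameter Estimation via Observation of the Prevalence).** Let $Y^\star$ be an independent copy of $Y$ on the same network, with its own node parameters. We observe
$$
y_t^\star=Y_t^\star(h^\star)+\sigma n^{-1/2}\omega_t,\qquad t=1,\dots,T,
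$$
where the $\omega_t$ are independent standard Gaussian variables, independent of both runs. With $\|x\|^2=T^{-1}\sum_tx_t^2$, the objective is
$$
\mathcal L_n(h)=\|Y(h)-y^\star\|^2 .
$$
A *least-squares estimator* is any $\hat h_n\in\mathcal H$ with $\mathcal L_n(\hat h_n)\le\mathcal L_n(h^\star)$. Every minimizer qualifies. As in [3], it uses a single simulation with common random numbers.

## III. Main Results

### A. Preliminary

**Assumption 1 (Reciprocity).** There is $\kappa_0\ge1$ such that $a_{ij}(t)\le\kappa_0a_{ji}(t)$ for all $i,j,t$.

If its incoming arrows are deleted, node $i$ is infected at time $t$ with probability
$$
\rho_i(t)=\frac{\varepsilon_i}{\lambda_i+\varepsilon_i}+\Big(p_i-\frac{\varepsilon_i}{\lambda_i+\varepsilon_i}\Big)e^{-(\lambda_i+\varepsilon_i)t}.
$$
We call this process the *isolated* node. Given $\theta$, the isolated nodes are independent, and they are dominated by $\xi$.

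**Assumption 2 (Node parameters).** Almost surely,
$$
0<\chi_-\le\chi_i\le\chi_+,\quad 0<\lambda_-\le\lambda_i\le\lambda_+,\quad 0\le\varepsilon_i\le\varepsilon_+,\quad p_i\le p_+<1,
$$
and $\rho_i(t)\ge\rho>0$ for all $t\in[0,T]$.

**Remark 1.** If $p_i\ge p_->0$, one can take $\rho=p_-e^{-\lambda_+T}$. If also $\varepsilon_i\ge\varepsilon_->0$, one can take $\rho=\min\{p_-,\varepsilon_-/(\lambda_++\varepsilon_-)\}$ for every $T$.

Throughout, we write
$$
\kappa=\frac{\kappa_0\chi_+}{\chi_-},\qquad b=1+\kappa,\qquad q=1-\rho,\qquad \alpha=\frac{\log(1/q)}{\log b},
$$
so that $q=b^{-\alpha}$. We also put
$$
\zeta=\min\Big\{1-p_+,\frac{\lambda_-}{\lambda_-+\varepsilon_+}\Big\},\qquad \Lambda=1+\frac{\lambda_+}{\zeta\lambda_-},\qquad
\psi_n=\begin{cases}n^{-\alpha}\sqrt{\log n},&\alpha\le1/2,\\ n^{-1/2},&\alpha>1/2.\end{cases}
$$

Fix $h$, $\theta$ and $t\le T$. The *exploration* of a node $v$ reads the graphical construction backward, with $s\in[0,t]$ corresponding to time $t-s$. It starts from $A_0=\{v\}$ and follows two rules:

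- At an arrow from $j\notin A_s$ to $i\in A_s$, add $j$. This *birth* begins a new *life* at $j$.
- At a mark of either kind on $i\in A_s$, remove $i$. This ends its life.

Births from $i$ onto $j$ occur at rate $r_{ij}(s)=\gamma_ia_{ij}(t-s)$, and
$$
r_{ij}(s)\le\kappa\,r_{ji}(s).\tag{1}
$$
Let $L_s$ count the lives begun by time $s$, including the first. Let $R=\bigcup_{s\le t}A_s$ be the range. Let $I_s=1$ if no life has ended at an import mark by time $s$, and $I_s=0$ otherwise. Checking each mark and arrow in turn gives the duality relation
$$
H_v:=1-\xi_v(t)=I_s\prod_{i\in A_s}\big(1-\xi_i(t-s)\big),\qquad 0\le s\le t.\tag{2}
$$
Define
$$
z_i(s)=1-\rho_i(t-s)\in[\zeta,q],\qquad W_s=I_s\prod_{i\in A_s}z_i(s).
$$
Since $\xi$ dominates the isolated nodes, the conditional mean of $H_v$ given the exploration up to $s$ is at most $W_s$.

Let $\widetilde{\mathbb P}_v$ be the law of the set-valued chain started from $\{v\}$ that has the same birth rates, but removes $i$ at rate $\lambda_i/z_i(s)$. The first lemma charges a factor $q$ to every life.

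**Lemma 1 (Change of measure).** For every nonnegative function $F$ of the path of $A$ up to time $s$,
$$
\mathbb E_v[W_sF]\le\widetilde{\mathbb E}_v[q^{L_s}F].
$$

The proof is given in Appendix A. The next lemma says that few explorations can reach a given node with few lives, whatever the degrees are.

**Lemma 2 (Kraft-type inequality).** For every node $w$ and every $s\le t$,
$$
m_s(w):=\sum_v\widetilde{\mathbb E}_v\big[b^{1-L_s}\mathbf 1\{w\in A_s\}\big]\le e^{-\lambda_-s},\tag{3}
$$
$$
\sum_v\widetilde{\mathbb E}_v\big[b^{1-L_t}\mathbf 1\{w\in R\}\big]\le\Lambda.\tag{4}
$$

*Proof.* Define a measure on sets of nodes by $M_s(\cdot)=\sum_v\widetilde{\mathbb E}_v[b^{1-L_s}\mathbf 1\{A_s\in\cdot\}]$. A birth multiplies the weight $b^{1-L_s}$ by $1/b=1-\kappa/b$. Hence, for almost every $s$,
$$
\dot m_s(w)=\frac1b\sum_ur_{uw}M_s(u\in A,\,w\notin A)-\frac\kappa b\sum_{i,j}r_{ij}M_s(w\in A,\,i\in A,\,j\notin A)-\frac{\lambda_w}{z_w(s)}m_s(w).
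$$
In the second sum keep only the terms with $i=w$, and use $\kappa r_{wu}\ge r_{uw}$ from (1). Since
$$
M_s(u\in A,\,w\notin A)-M_s(w\in A,\,u\notin A)=m_s(u)-m_s(w),
$$
we obtain
$$
\dot m_s(w)\le\frac1b\sum_ur_{uw}\{m_s(u)-m_s(w)\}-\lambda_-m_s(w).
$$
The function $\bar m_s=\max_wm_s(w)$ is Lipschitz. Almost everywhere, its derivative equals that of a maximizing coordinate, at which the last sum is nonpositive. Thus $\dot{\bar m}_s\le-\lambda_-\bar m_s$. Since $\bar m_0=1$, this proves (3).

If $w\in R$, then either $w\in A_t$ or a life at $w$ ends at some time $s\le t$, at which $b^{1-L_s}\ge b^{1-L_t}$. The left side of (4) is therefore at most
$$
m_t(w)+\int_0^t\frac{\lambda_w}{z_w(s)}m_s(w)\,ds\le\Lambda.\qquad\blacksquare
$$

**Lemma 3 (Interpolation).** Let $\alpha<1$ and $D\ge1$. If $N_k\ge0$ satisfy $\sum_{k\ge1}N_k\le n$ and $\sum_{k\ge1}b^{1-k}N_k\le D$, then for every $\ell\ge1$,
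$$
\sum_{k\le\ell}q^kN_k\le D\min(b^\ell,n)^{1-\alpha}.
$$

*Proof.* For $k\le\ell$ we have $q^k\le b^{(1-\alpha)\ell}b^{-k}$, which gives one bound. Hölder's inequality gives the other:
$$
\sum_kb^{-\alpha k}N_k\le\Big(\sum_kb^{-k}N_k\Big)^\alpha\Big(\sum_kN_k\Big)^{1-\alpha}\le Dn^{1-\alpha}.\qquad\blacksquare
$$

### B. Concentration of Observations on Arbitrary Reciprocal Networks

**Theorem 1 (Network-free variance bound).** Under Assumptions 1 and 2, for every $n\ge2$, $h\in\mathcal H$ and $t\in[0,T]$,
$$
\operatorname{Var}Y_t(h)\le C\psi_n^2,
$$
where $C$ depends only on $\rho$, $\kappa$ and $\Lambda$. For $\alpha\le1/2$ one has explicitly
$$
\operatorname{Var}Y_t(h)\le(1+2b+2\Lambda)\big(\log_bn+\rho^{-1}\big)\,n^{-2\alpha}.\tag{5}
$$
For $\alpha<1/2$, the conditional variance given $\theta$ is at most $Cn^{-2\alpha}$.

No degree, weight or mixing coefficient appears in these bounds. In the presence of importation they hold uniformly over all times, by Remark 1.

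*Proof.* By lowering $\rho$ if necessary, we may assume $\alpha<1$. Put
$$
g_\ell=q^\ell\min(b^\ell,n)^{1-\alpha},\qquad S=\sum_vH_v=n(1-Y_t).
$$

*Step 1: the dynamical noise.* Condition on $\theta$, and let $u\ne v$. Denote their explorations by $A$ and $A'$, and let $\tau$ be the first time these sets intersect. While the sets are disjoint, the pair has the same transition rates as two independent explorations. The two pairs therefore agree in law up to and including time $\tau$.

On $\{\tau>t\}$, the explorations read disjoint sets of initial states. This event thus contributes equally to $\mathbb E[H_uH_v]$ and to $\mathbb EH_u\,\mathbb EH_v$.

On $\{\tau\le t\}$, the birth at time $\tau$ lands in the other set. Hence $A_\tau\cup A'_\tau$ is the disjoint union of $A_{\tau-}$ and $A'_{\tau-}$. By (2), the strong Markov property and domination of the isolated nodes,
$$
\operatorname{Cov}(H_u,H_v\mid\theta)\le\mathbb E_u\otimes\mathbb E_v\big[W_{\tau-}W'_{\tau-}\mathbf 1\{\tau\le t\}\big].
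$$
Two disjoint sets collide at rate $\sum_{i\in A,j\in A'}(r_{ij}+r_{ji})$. Applying Lemma 1 to each of the independent explorations gives
$$
\operatorname{Cov}(H_u,H_v\mid\theta)\le\int_0^t\widetilde{\mathbb E}_u\otimes\widetilde{\mathbb E}_v\Big[q^{L_s+L'_s}\mathbf 1\{A_s\cap A'_s=\varnothing\}\sum_{i\in A_s,\,j\in A'_s}(r_{ij}+r_{ji})\Big]ds.
$$

Sum over $u\neq v$. The integrand is symmetric, so at the cost of a factor $2$ we may impose $L'_s\le L_s$. Next use $r_{ij}+r_{ji}\le b\,r_{ij}$, and note that disjointness forces $j\notin A_s$. For fixed $j$ and $s$, (3) and Lemma 3 with $D=1$ give
$$
\sum_v\widetilde{\mathbb E}_v\big[q^{L'_s}\mathbf 1\{j\in A'_s,\ L'_s\le\ell\}\big]\le\min(b^\ell,n)^{1-\alpha}.
$$
It follows that
$$
\sum_{u\ne v}\operatorname{Cov}(H_u,H_v\mid\theta)\le2b\sum_u\widetilde{\mathbb E}_u\int_0^tg_{L_s}\sum_{i\in A_s,\,j\notin A_s}r_{ij}(s)\,ds.
$$
The inner sum is exactly the intensity of the counting process $L_s$. Each expectation therefore equals $\widetilde{\mathbb E}_u\sum_{\ell<L_t}g_\ell$, and the rates have disappeared. Adding the diagonal terms,
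$$
\operatorname{Var}(S\mid\theta)\le\frac n4+2bn\sum_{\ell\ge1}g_\ell.\tag{6}
$$

*Step 2: the node parameters.* Let $\Phi(\theta)=\mathbb E[S\mid\theta]$, and let $\theta^{(w)}$ be $\theta$ with $\theta_w$ independently resampled. The Efron–Stein inequality [15, Theorem 3.1] states that
$$
\operatorname{Var}\Phi\le\sum_w\mathbb E\big(\Phi(\theta)-\Phi(\theta^{(w)})\big)_+^2.
$$
The parameter $\theta_w$ affects only the marks at $w$, its initial state and its *incoming* arrows. An exploration reads none of these unless it enters $w$. So $\mathbb E_v[H_v\mathbf 1\{w\notin R\}]$ does not depend on $\theta_w$. With $N_\ell(w)=\sum_v\widetilde{\mathbb P}_v(L_t=\ell,\ w\in R)$, computed at $\theta$, Lemma 1 gives
$$
\Phi(\theta)-\Phi(\theta^{(w)})\le\sum_v\mathbb E_v[H_v\mathbf 1\{w\in R\}]\le\sum_\ell q^\ell N_\ell(w).
$$
By (4) and Lemma 3 with $D=\Lambda$,
$$
\Big(\sum_\ell q^\ell N_\ell(w)\Big)^2\le2\sum_\ell q^\ell N_\ell(w)\sum_{k\le\ell}q^kN_k(w)\le2\Lambda\sum_\ell g_\ell N_\ell(w).
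$$
Since $|R|\le L_t$, we have $\sum_wN_\ell(w)\le\ell\sum_v\widetilde{\mathbb P}_v(L_t=\ell)$. Therefore
$$
\operatorname{Var}\Phi\le2\Lambda n\max_{\ell\ge1}\ell g_\ell.\tag{7}
$$

*Step 3: summation.* Let $\ell_n=\log_bn$. Then
$$
g_\ell=b^{(1-2\alpha)\ell}\quad(\ell\le\ell_n),\qquad g_\ell=n^{1-2\alpha}q^{\ell-\ell_n}\quad(\ell>\ell_n).
$$
If $\alpha\le1/2$, both $\sum_\ell g_\ell$ and $\max_\ell\ell g_\ell$ are at most $(\ell_n+\rho^{-1})n^{1-2\alpha}$. If $\alpha<1/2$, geometric summation also gives $\sum_\ell g_\ell\le Cn^{1-2\alpha}$. If $\alpha>1/2$, then $g_\ell\le b^{(1-2\alpha)\ell}$ for all $\ell$, and both quantities are bounded. Combining (6) and (7) and dividing by $n^2$ proves all the claims. $\blacksquare$

**Remark 2 (Networks of slow growth).** Join two nodes if they are ever in contact, and suppose that every ball of radius $k$ has at most $B_k$ nodes. An exploration with $k$ lives stays within distance $k$ of its origin. The bound of Lemma 3 can then be replaced in both steps by $\sum_kq^kB_k$. If $B_k$ grows subexponentially, uniformly in $n$, we obtain $\operatorname{Var}Y_t=O(1/n)$ for every $\rho>0$ and arbitrary weights.

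### C. Estimation via Observations of Arbitrary Reciprocal Networks

The hyperparameter cannot be identified if there are no contacts, or if all contacts transmit surely. The next condition excludes these cases. Call node $i$ *exposed at time* $t\in\{1,\dots,T\}$ if
$$
\int_{t-1}^t\sum_ja_{ij}(u)\,du\ge\eta\qquad\text{and}\qquad\int_{(t-2)_+}^t\sum_ja_{ij}(u)\,du\le\frac1\eta .
$$

**Assumption 3 (Exposure).** For a constant $\eta>0$, at least $\eta nT$ of the pairs $(i,t)$ are exposed.

Nothing is required of the remaining nodes, which may include arbitrary hubs.

**Lemma 4 (Identifiability).** Under Assumption 2 there is $c_0>0$, depending only on $\eta$, $\mathcal H$ and the constants in that assumption, with the following property. If $i$ is exposed at time $t$ and $h<h'$, then passing from $h$ to $h'$ raises $\mathbb E\xi_i(t)$ by at least $c_0(h'-h)$. Under Assumption 3, consequently,
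$$
\|\mu(h')-\mu(h)\|\ge c_0\eta\,|h'-h|.
$$

The proof is given in Appendix B.

**Theorem 2 (Nonasymptotic hyperparameter bound without weak dependence).** Under Assumptions 1–3, every least-squares estimator satisfies
$$
\mathbb P\big(|\hat h_n-h^\star|>r\big)\le\frac{C\psi_n^2}{r^2}\quad(r>0),\qquad \mathbb E|\hat h_n-h^\star|\le C\psi_n .
$$
The constant $C$ depends only on $\mathcal H$, $\sigma$ and the constants in the assumptions. It does not otherwise depend on the network, $n$ or $T$.

The simulated prevalence is a step function of $h$. Monotonicity takes the place of the pathwise Lipschitz condition of [3], and it avoids the square-root loss of a uniform comparison of objectives.

*Proof.* Let $e(h)=\|Y(h)-\mu(h)\|$ and $e^\star=\|y^\star-\mu(h^\star)\|$. By Theorem 1, each has second moment at most $C\psi_n^2$.

Suppose that $\hat h_n>h^\star+r$, so that $h^\star+r\in\mathcal H$. Taking positive parts coordinatewise and using monotonicity and Lemma 4,
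$$
\mathcal L_n(\hat h_n)^{1/2}\ge\big\|(Y(h^\star+r)-y^\star)_+\big\|\ge c_0\eta r-e(h^\star+r)-e^\star.
$$
On the other hand, $\mathcal L_n(\hat h_n)^{1/2}\le\mathcal L_n(h^\star)^{1/2}\le e(h^\star)+e^\star$. Hence
$$
c_0\eta r\le e(h^\star+r)+e(h^\star)+2e^\star .
$$
By Markov's inequality, this has probability at most $C\psi_n^2/r^2$. The case $\hat h_n<h^\star-r$ is symmetric. Integrating the tail bound gives the bound on the mean. $\blacksquare$

### D. Optimality of the Scaling Exponent

**Theorem 3 (Lower bound for all estimators).** Fix $T$, $\sigma>0$ and a law of node parameters satisfying Assumption 2. Let
$$
\bar\rho=\mathbb E\rho_1(T),\qquad \bar\alpha=\log_2\frac1{1-\bar\rho}.
$$
There is $c>0$ such that, for every large $n$, some undirected time-varying network satisfies Assumption 3 with $\eta=1/(4T)$ and
$$
\inf_{\hat h}\ \sup_{h^\star\in\mathcal H}\ \mathbb P\Big(|\hat h-h^\star|\ge c\,n^{-\min(\bar\alpha,1/2)}\Big)\ge c .
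$$
The infimum is over all estimators based on $y^\star$ and the network. If $\bar\alpha<1/2$, this network also has $\operatorname{Var}Y_T\ge cn^{-2\bar\alpha}$.

The network has two parts. One carries all the information about $h$. The other amplifies the state of a single node, and its fluctuation cannot be distinguished from a change in $h$.

*Proof.* *The network.* Choose $k$ with $n/4<2^k\le n/2$, and a block $B$ of $2^k$ nodes with a root $o$. Arrange the other nodes in pairs, leaving at most one over. Each pair has weight $1$ during $(T-1,T]$ and no other contact. These nodes verify Assumption 3.

Divide $(T-n^{-2},T]$ into $k$ rounds. Initially only $o$ is enrolled. In each round, every enrolled node is in contact with its own new node of $B$, which then becomes enrolled. Each such contact has integrated weight $n$.

Consider the event that no mark falls on $B$ during the rounds and that every contact in $B$ carries arrows of level at most $h_-$ in both directions. It has probability $1-O(1/n)$. On this event, two nodes leave a contact healthy exactly when both entered it healthy. The number of healthy nodes of $B$ at time $T$ is then $XZ$, where:

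- $X$ indicates that the isolated root is healthy at time $T$;
- $Z=Z_k$, with $Z_0=1$ and $Z_\ell=2\operatorname{Bin}(Z_{\ell-1},1-\bar\rho)$, is a function of the other isolated nodes of $B$.

The variables $X$ and $Z$ are independent and do not depend on $h$, and $\mathbb EZ=(2(1-\bar\rho))^k\asymp n^{1-\bar\alpha}$.

Let $V(h)$ count the infected nodes outside $B$ at time $T$, and put $\nu(h)=\mathbb EV(h)/n$. For $h<h'$, the difference $V(h')-V(h)$ is a sum of independent terms in $[0,2]$. Each is nonzero only if its pair receives an additional arrow, which has probability $O(h'-h)$. Together with Lemma 4, this gives
$$
c(h'-h)\le\nu(h')-\nu(h)\le C(h'-h),\qquad \operatorname{Var}\{V(h')-V(h)\}\le Cn(h'-h).\tag{8}
$$
Outside an event of probability $O(1/n)$,
$$
nY_T(h)=V(h)+2^k-XZ .\tag{9}
$$
Since $V(h)$ is independent of $XZ$, and $\operatorname{Var}(XZ)\ge\bar\rho(1-\bar\rho)(\mathbb EZ)^2$, the variance bound follows when $\bar\alpha<1/2$.

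Below we repeatedly use one fact. Shifting the mean of the Gaussian noise vector by Euclidean length $d$ changes its law by at most $\sqrt n\,d/\sigma$ in total variation. Note also that the observations before time $T$ involve only isolated nodes.

*The case $\bar\alpha\ge1/2$.* Compare $h_-$ with $h_-+\delta n^{-1/2}$. By (8) and (9), the two laws of the data are within $C\delta/\sigma+o(1)$ in total variation. For small $\delta$ this is at most $1/2$. Under one of the two values, any estimator then errs by at least $\delta n^{-1/2}/2$ with probability at least $1/4$.

*The case $\bar\alpha<1/2$.* The Galton–Watson process $Z_\ell$ is supercritical with bounded offspring, so $\mathbb EZ^2\le C(\mathbb EZ)^2$. By the Paley–Zygmund and Markov inequalities, there are constants $c_1,K>0$ such that
$$
\mathbb P\big(c_1n^{-\bar\alpha}\le Z/n\le Kn^{-\bar\alpha}\big)\ge c_1.\tag{10}
$$
Give $h$ the prior under which $\nu(h)$ is uniform on $J=[\nu(h_-),\,\nu(h_-)+4Kn^{-\bar\alpha}]$. By (8), this is possible for large $n$, and $h-h_-=O(n^{-\bar\alpha})$ on its support.

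We make three changes to the data:

1. Use (9) on the whole probability space. This costs $O(1/n)$ in total variation.
2. Delete the root's contribution from the observations before time $T$. This costs $O(n^{-1/2})$.
3. Replace $V(h)$ by $V(h_-)+n\{\nu(h)-\nu(h_-)\}$. By (8), this costs $O(\sqrt{h-h_-})$.

The total cost is $o(1)$. The modified data have the form
$$
\big(y^\circ,\ \nu(h)-XZ/n+U\big),
$$
where $h$, $X$ and the triple $(y^\circ,U,Z)$ are independent.

Reveal this triple to the statistician. The only remaining datum is $x=\nu(h)-Xd$, with $d=Z/n$ known. Whenever $x$ and $x+d$ both lie in $J$, the datum has two explanations, $(\nu(h),X)=(x,0)$ and $(\nu(h),X)=(x+d,1)$. They have densities $\bar\rho/|J|$ and $(1-\bar\rho)/|J|$. Any estimate of $\nu(h)$ is at distance at least $d/2$ from one of them.

On the event in (10) we have $d\le|J|/4$. There, the error is at least $c_1n^{-\bar\alpha}/2$ with conditional probability at least $\frac34\min(\bar\rho,1-\bar\rho)$. We may assume $\hat h\in\mathcal H$, and the upper Lipschitz bound in (8) then transfers this error to $\hat h$. $\blacksquare$

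**Corollary 1 (Exact worst-case exponent).** Fix $T$ and $\sigma>0$, and let Assumption 2 hold with constant $\chi_i$ and with $\rho_i(T)=\rho$ almost surely. Take the supremum over all undirected, possibly time-varying, networks satisfying Assumption 3 with $\eta=1/(4T)$. Then
$$
\sup_{\text{networks}}\ \inf_{\hat h}\ \sup_{h^\star}\ \mathbb E|\hat h-h^\star|=n^{-\min\left\{\log_2\frac1{1-\rho},\ \frac12\right\}+o(1)},
$$
and least squares attains this exponent. The exponent is $1/2$ if and only if $\rho\ge1-1/\sqrt2$.

*Proof.* Here $\kappa=1$ and $\bar\alpha=\alpha$. Combine Theorems 2 and 3. $\blacksquare$

The hypothesis holds without importation when $\lambda_i=\lambda$ and $p_i=p$, with $\rho=pe^{-\lambda T}$. It also holds for heterogeneous recovery and import rates with $p_i=\varepsilon_i/(\lambda_i+\varepsilon_i)=\rho$. For a general law, Theorems 2 and 3 place the worst-case exponent between $\min(\alpha,1/2)$ and $\min(\bar\alpha,1/2)$.

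Without importation, the same arguments locate the duration at which the network-free guarantee breaks down.

**Corollary 2 (Critical duration).** Let $\gamma_i$, $\lambda_i=\lambda$ and $p_i=p\in(0,1)$ be constant, let $\varepsilon_i=0$, and fix $\delta\in(0,1)$. Then $\operatorname{Var}Y_t\to0$ uniformly over undirected networks and over $t\le(1-\delta)\lambda^{-1}\log\log n$. At $t=\lambda^{-1}\log\log n$, there are undirected time-varying networks for which $\operatorname{Var}Y_t$ stays bounded away from zero.

*Proof.* For the first claim, apply (5) with $\rho=p(\log n)^{\delta-1}$.

For the second, an isolated node is infected at time $t$ with probability $\rho=p/\log n$. Use the block of Theorem 3, with its rounds ending at $t$, and leave the other nodes unpaired. Just before the first round, let the root meet $\lceil1/\rho\rceil$ of those nodes, one at a time, in equally strong and brief contacts. It then starts the rounds healthy with probability tending to $1/e$. Moreover, $\mathbb EZ/n\ge(1-\rho)^k/4$ is bounded below. Conditioning on the root's state gives the claim. $\blacksquare$

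## IV. Analytical Examples

We test the theory on three explicit families in place of numerical experiments. In the first two, the node parameters are deterministic and $\gamma_i=1$.

Consider a time at which the node states are independent, and a node $o$ that is then infected with probability $p'$. Let $\Delta$ be the expected increase in $nY_T$ when the state of $o$ is switched from $0$ to $1$. Conditioning on that state gives
$$
\operatorname{Var}Y_T\ge p'(1-p')(\Delta/n)^2.\tag{11}
$$
By monotonicity, every node contributes a nonnegative amount to $\Delta$.

### A. Static Networks

Slow concentration is not caused by time dependence alone.

**Proposition 1.** Let $\lambda_i=\lambda>0$, $\varepsilon_i=0$, $p_i=p$ and $T=1$. For every $\delta>0$ and all sufficiently small $p>0$, there are static undirected weighted trees with $n\to\infty$ and bounded average weighted degree such that $\operatorname{Var}Y_1\ge cn^{-\delta}$.

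*Proof.* Take the complete $N$-ary tree of height $k$, with $N\ge3$ and leaves at height $0$. Give the edges between heights $\ell$ and $\ell+1$ weight $2^\ell$. Then $N^k\le n\le2N^k$, and the total weight is $O(n)$.

Let $v_0,\dots,v_k=o$ be the path from a leaf to the root. Let $E$ be the event that:

- for $0\le\ell<k$, there is an arrow from $v_{\ell+1}$ to $v_\ell$ in $(2^{-\ell-1},2^{-\ell}]$;
- for $1\le\ell<k$, there is no such arrow in $(2^{-\ell},2^{1-\ell}]$;
- for $0\le\ell\le k$, there is no recovery mark on $v_\ell$ before time $\min(1,2^{1-\ell})$.

Then $\mathbb P(E)\ge e^{-3\lambda}c_2^k$, where $c_2=e^{-1}(1-e^{-1/2})$. On $E$, the exploration of $v_0$ contains $o$ at its end, and it occupies $v_\ell$ only at original times at most $2^{1-\ell}$.

A node off the path, $j$ generations below $v_\ell$, is therefore explored only if each of the $j$ edges joining it to $v_\ell$ carries an upward arrow before time $2^{1-\ell}$. These arrows are independent of $E$, and the probability is at most
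$$
\prod_{i=1}^j2^{\ell-i}\,2^{1-\ell}=2^{-j(j-1)/2}.
$$
Hence $\mathbb E[|R|\mid E]\le(k+1)C_N$, where $C_N=\sum_{j\ge0}N^j2^{-j(j-1)/2}<\infty$. By (2) and Jensen's inequality, the root's initial state satisfies
$$
\Delta\ge N^ke^{-3\lambda}c_2^k(1-p)^{(k+1)C_N}.
$$
Choose $N$ with $N^{\delta/2}\ge2/c_2$, and then $p$ with $(1-p)^{C_N}\ge1/2$. This gives $\Delta/n\ge cn^{-\delta/2}$, and (11) completes the proof. $\blacksquare$

### B. Strongly Asymmetric Contacts

The factor $1/\log(1+\kappa)$ in $\alpha$ is also asymptotically correct.

**Proposition 2.** Fix $\rho\in(0,1)$ and $T\ge1$, and let $p_i=\varepsilon_i=\rho$ and $\lambda_i=1-\rho$. For every large $\kappa$, there are time-varying networks with $\kappa_0=\kappa$ and $n\to\infty$ such that $\operatorname{Var}Y_T\ge cn^{-2\alpha'}$, where $\alpha'/\alpha\to1$ as $\kappa\to\infty$.

*Proof.* Take the complete $N$-ary tree of depth $k$, with $N=\lfloor\kappa/\log^2\kappa\rfloor$. Divide $(T-n^{-2},T]$ into $k$ rounds. In round $\ell$, each node at depth $\ell-1$ is in contact with its children. The integrated weight is $\log\kappa$ from parent to child and $(\log\kappa)/\kappa$ from child to parent.

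Fix a leaf and its path to the root. Consider the event that every edge of the path carries a downward arrow, that no node of the path receives an arrow from a child, and that no mark falls on the path during the rounds. For large $n$ its probability is at least
$$
\tfrac12\big\{(1-\kappa^{-1})e^{-1/\log\kappa}\big\}^k.
$$
On this event, the leaf ends infected exactly when some node of the path starts the rounds infected. Thus
$$
\Delta\ge\tfrac12\big\{Nq(1-\kappa^{-1})e^{-1/\log\kappa}\big\}^k.
$$
Now (11) gives the claim with $\alpha'=\{\log(1/q)+o(1)\}/\log N$. $\blacksquare$

### C. The Star Network

Reciprocity cannot be dropped. If a center can infect every leaf at rate $1$ but no leaf can infect it, its initial state changes the expected prevalence at time $1$ by a constant. By (11), the variance does not vanish.

Continuous time is also needed. Under synchronous updating, even the center of an undirected star acts on all leaves in the first step, before they can act on it. Our results therefore do not extend uniformly over networks to the discrete-time SIS model of [3].

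## V. Conclusion

For continuous-time SIS dynamics with bounded node parameters and a positive infection floor, the reliability of hierarchical estimation does not rest on weak dependence. Reciprocity makes the prevalence concentrate on every network, and a mild exposure condition turns this into a polynomial error bound for least squares. With importation, the guarantee is uniform in the duration. In the symmetric setting of Corollary 1, the worst-case effective sample size is $n^{\min(2\alpha,1)+o(1)}$, so it can be much smaller than $n$ for every estimator.

We have not determined the exact exponent for static networks, or for a general law of node parameters. Laws with unbounded support, such as the exponential laws in the experiments of [3], are not covered. The proof relies on the additive structure of SIS dynamics and makes no claim about spiking networks.

## Appendix

### A. Proof of Lemma 1

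Compare the densities of a path with $I_s=1$ under the two laws. The factors for births, including the probability of no further births, are identical.

Consider a life at node $i$ that begins at $s_0$, and abbreviate $\lambda=\lambda_i$, $\varepsilon=\varepsilon_i$ and $z=z_i$. Including its factor in $W_s$, the life contributes to the left side

- $\lambda e^{-(\lambda+\varepsilon)(s_1-s_0)}$ if it ends at $s_1\le s$, necessarily at a recovery mark;
- $e^{-(\lambda+\varepsilon)(s-s_0)}z(s)$ if it is still alive at $s$.

Since $\dot z=(\lambda+\varepsilon)z-\lambda$, its probability of surviving to $s_1$ under $\widetilde{\mathbb P}_v$ is
$$
\exp\Big(-\int_{s_0}^{s_1}\frac{\lambda}{z}\Big)=e^{-(\lambda+\varepsilon)(s_1-s_0)}\frac{z(s_1)}{z(s_0)}.
$$
Its removal rate at $s_1$ is $\lambda/z(s_1)$. In both cases, the contribution to the left side is therefore $z(s_0)\le q$ times the contribution under $\widetilde{\mathbb P}_v$. Multiplying over the $L_s$ lives proves the lemma. $\blacksquare$

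### B. Proof of Lemma 4

Condition on the node parameters, and let $i$ be exposed at time $t$. Let $E_1$ be the event that:

- node $i$ has no import mark and no incoming arrow of level at most $h$ in $((t-2)_+,t]$;
- it has no recovery mark in $(t-1,t]$;
- it has a recovery mark in $(t-2,t-1]$ if $t\ge2$, or is initially healthy if $t=1$.

Then
$$
\mathbb P(E_1)\ge\min\{1-p_+,\,1-e^{-\lambda_-}\}\exp(-h_+\chi_+/\eta-2\varepsilon_+-\lambda_+).
$$

Let $E_2$ be the event that some arrow with level in $(h,h']$ enters $i$ during $(t-1,t]$, and that the isolated process at the source of the first such arrow is infected at that moment. This event involves only these additional arrows and the marks and initial states of other nodes. It is therefore independent of $E_1$, and
$$
\mathbb P(E_2)\ge\rho\big(1-e^{-(h'-h)\chi_-\eta}\big)\ge c(h'-h).
$$

On $E_1\cap E_2$, node $i$ is healthy at time $t$ under $h$ and infected under $h'$. Monotonicity gives the first claim. Averaging over the pairs $(i,t)$, and using $\|x\|\ge T^{-1}\sum_tx_t$, gives the second. $\blacksquare$
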